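# GMFL Revisited: A Short Proof of the Convergence Bound for Globally Masked Federated SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

GMFL (Huang et al., 2026) reduces the cost of federated fine-tuning by freezing parameters with a mask shared by all clients. Its main theorem bounds the average squared gradient norm for local SGD. It assumes smooth objectives, fresh unbiased stochastic gradients with bounded second moment and variance, bounded heterogeneity, and two conditions on the mask. However, the original proof estimates four terms separately and ends with one term $k$ times larger than stated, where $k$ is the number of local steps. We give a short, self-contained proof of the **stated** bound. It completes one square and splits one vector into its mean and fluctuation. The argument covers every constant learning rate and replaces $\rho_{\min}^{-2}$ by $\rho_{\min}^{-1}$, where $\rho_{\min}$ measures gradient-mask alignment.

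## 1 Introduction

Federated fine-tuning lets several data owners adapt one model without pooling their data. To save communication, GMFL (Huang et al., 2026) freezes the adapter matrices whose global updates are small. Theorem 1 of that paper quantifies the price of freezing.

Let $F$ be the global objective and $\Delta=F(\theta_0)-\inf F$. For $T$ rounds of $k$ local SGD steps at learning rate $1/\sqrt T$, under the assumptions recalled in Appendix A.1, the theorem states

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|^2
\le \frac{2\Delta}{k\rho_{\min}\sqrt T}
+\frac{Lk(G^2+\sigma^2\omega)}{k\rho_{\min}\sqrt T}
+\frac{2\bar\mu^2\zeta^2}{\rho_{\min}^2}
+\frac{2L^2G^2k^2}{3\rho_{\min}^2T}. \tag{1}
$$

The original proof ends at its Equation (21), which lacks the $k$ in the denominator of the second term. Shortening that proof would therefore not establish (1). We prove (1) itself. Formulas and numbering quoted from the GMFL paper refer to its submission version.

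This paper contributes the following:

- **A short proof at full strength.** Under the original assumptions, (1) follows from four elementary norm bounds and one completed square. No outside lemma is used.
- **A shorter proof of the original endpoint.** The weaker Equation (21) appears halfway through the argument, without any variance estimate.
- **A sharper bound.** Alignment is used only in the last step, so every term carries $\rho_{\min}^{-1}$.

## 2 Related Work

### 2.1 Local SGD and Biased Gradients

Rewriting the inner product in the descent inequality through squares is a standard device. It appears in Yu et al. (2019) for local SGD, together with a drift estimate based on bounded second moments. Ajalloeian and Stich (2020) give the corresponding descent lemma for biased SGD at small step sizes, which is the closest model for our argument.

Wang et al. (2020) treat a whole round as one step along a normalized gradient. Wang et al. (2022) work with the conditional mean and variance of this direction for strongly convex objectives. Orthogonality of the noise across local steps is also standard (Karimireddy et al., 2020). Round-level descent lemmas usually restrict the learning rate $\eta$. A recent example is Lemma 4 of Wang et al. (2026), which requires $L\eta k\le1/2$.

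All of these ideas are borrowed here. Our contribution is an arrangement of them that reaches the constants of (1) for every $T$.

### 2.2 Training with Masks

Mohtashami et al. (2022) first bound a masked gradient and then pass to the full gradient through a norm ratio. Huang et al. (2026) split the first-order term into signal, heterogeneity and drift. They apply Young's inequality twice, with weights tuned to $\rho_{\min}$, and bound the second-order term separately. We know of no other proof specific to their theorem.

We keep the decomposition of Huang et al. and adopt the order of Mohtashami et al. This removes both the separate inner-product estimates and the tuned weights.

## 3 Motivation and Challenge

**Motivation.** Within a round, all clients move in the same coordinate subspace. The server therefore takes one inexact gradient step in that subspace, and only the size of its error should matter.

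**Challenge.** Two obstacles separate this observation from (1).

1) Bounding the second moment of the round's direction by $G^2$ ignores cancellation between steps. An estimate of this kind causes the extra factor $k$ in the original proof.

2) Early noise affects later iterates, so noise and drift are correlated. The usual remedy doubles the entire second-order term, after which the negative square cancels it only if $L\eta k\le1/2$. Bound (1) has no such restriction.

## 4 Proposed Method

### 4.1 Problem Formulation

Let $F=\sum_{i=1}^Np_iF_i$ on $\mathbb R^d$ be bounded below, where the weights $p_i>0$ sum to one. Fix $\theta_0$. At the start of round $t$, the server chooses a nonempty client set $S_t$ and a mask $M_t\in\{0,1\}^d$. Both may depend on the past. With $w_i=p_i/\sum_{j\in S_t}p_j$, the updates are

$$
\theta_{t,i}^{0}=\theta_t,\qquad
\theta_{t,i}^{e+1}=\theta_{t,i}^{e}-\eta\,M_t\odot g_{t,i}^{e}\quad(0\le e<k),\qquad
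\theta_{t+1}=\sum_{i\in S_t}w_i\theta_{t,i}^{k}. \tag{2}
$$

Here $g_{t,i}^e$ is an unbiased estimate of $\nabla F_i(\theta_{t,i}^e)$, computed from a fresh, independently drawn mini-batch. This is the SGD form of Algorithm 1 of Huang et al., which is the form their proof analyzes. As in that proof, $\omega=\max_{S_t}\sum_{i\in S_t}w_i^2\le1$.

### 4.2 The Design of the Proof

**One average.** For vectors $x_i^e$ indexed by the clients and steps of round $t$, set

$$
\mathcal A(x_i^e)=\frac1k\sum_{e=0}^{k-1}\sum_{i\in S_t}w_i\,M_t\odot x_i^e .
$$

Then $\theta_{t+1}=\theta_t-\eta kv$, where $v=\mathcal A(g_{t,i}^e)$. By linearity, $v=a+h+r+n$, with

$$
\begin{aligned}
a&=M_t\odot\nabla F(\theta_t) &&\text{(signal)},\\
h&=\mathcal A\big(\nabla F_i(\theta_t)-\nabla F(\theta_t)\big) &&\text{(heterogeneity)},\\
r&=\mathcal A\big(\nabla F_i(\theta_{t,i}^e)-\nabla F_i(\theta_t)\big) &&\text{(drift)},\\
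n&=\mathcal A\big(g_{t,i}^e-\nabla F_i(\theta_{t,i}^e)\big) &&\text{(noise)}.
\end{aligned} \tag{3}
$$

**One square.** We complete the square at the mean of $v$, conditional on the start of the round. The resulting negative square turns the second moment of $v$ into its variance, which addresses *Challenge 1)*.

Since $a$ and $h$ are already fixed, they do not enter this variance. The squared mean of $r$ enters the bias, and the variance of $r$ enters the variance. These two contributions add up to the second moment of $r$, so the drift is paid for only once. This addresses *Challenge 2)*.

## 5 Theoretical Analysis

**Theorem 1 (Convergence of GMFL).** *In the setting of Section 4.1, under Assumptions 1–6 of Appendix A.1, for every $\eta>0$ and all integers $k,T\ge1$,*

$$
\frac{\rho_{\min}}T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|^2
\le \frac{2\Delta}{\eta kT}+L\eta\,(G^2+\sigma^2\omega)+2\bar\mu^2\zeta^2+\frac23L^2G^2\eta^2k^2 . \tag{4}
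$$

*In particular, (1) holds when $\eta=1/\sqrt T$.*

In this bound, $L$ is the smoothness constant, and $G^2$ and $\sigma^2$ bound the second moment and variance of a stochastic gradient. The constant $\zeta$ bounds heterogeneity, and $\bar\mu^2=\frac1T\sum_t\mu_t^2$ measures how much heterogeneity survives the masks.

Appendix A contains the proof.

To pass from (4) to (1), substitute $\eta=1/\sqrt T$, divide by $\rho_{\min}$, and use $\rho_{\min}^{-1}\le\rho_{\min}^{-2}$ in the last two terms.

## 6 Conclusion

Under its original assumptions, the GMFL bound for local SGD follows from viewing each round as one biased step in the active coordinates. Centering that step at its conditional mean shortens the proof and recovers the stated dependence on $k$. Postponing the alignment condition saves a factor of $\rho_{\min}^{-1}$ in two terms.

## 7 Limitation

Like the original analysis, ours covers SGD and does not cover the AdamW updates used in the GMFL experiments. The two mask conditions are assumed, and are not derived from the freezing rule. The bound retains a heterogeneity term that does not decay with $T$.

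## A Proof of Theorem 1

### A.1 Assumptions

These are the six assumptions of Huang et al. They hold for all clients $i$, rounds $t$ and points $\theta,\theta'$. We write $g_i(\theta)$ for a stochastic gradient of $F_i$ at $\theta$, and $\delta_i=\nabla F_i-\nabla F$.

**Assumption 1 (Smoothness).** $\|\nabla F_i(\theta)-\nabla F_i(\theta')\|\le L\|\theta-\theta'\|$.

**Assumption 2 (Second Moment).** $\mathbb E\|g_i(\theta)\|^2\le G^2$.

**Assumption 3 (Variance).** $\mathbb E\|g_i(\theta)-\nabla F_i(\theta)\|^2\le\sigma^2$.

**Assumption 4 (Heterogeneity).** $\|\delta_i(\theta)\|\le\zeta$.

**Assumption 5 (Suppression).** $\|M_t\odot\delta_i(\theta_t)\|\le\mu_t\|\delta_i(\theta_t)\|$ for a constant $\mu_t\in[0,1)$.

**Assumption 6 (Alignment).** $\|M_t\odot\nabla F(\theta_t)\|^2\ge\rho_{\min}\|\nabla F(\theta_t)\|^2$ for a constant $\rho_{\min}\in(0,1]$.

### A.2 Detailed Proof

Put $\lambda=L\eta k$. Fix a round $t$, and let $\mathbb E_t$ condition on everything that precedes its mini-batches, including $S_t$ and $M_t$. For a random vector $X$, write $\|X\|_t^2=\mathbb E_t\|X\|^2$ and

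$$
\operatorname{Var}_tX=\|X-\mathbb E_tX\|_t^2=\|X\|_t^2-\|\mathbb E_tX\|^2 .
$$

In (3), the vectors $a$ and $h$ are constant under $\mathbb E_t$, and $\mathbb E_tn=0$.

**Bounding the Averages.** We have

$$
\|v\|_t\le G,\qquad \|h\|\le\mu_t\zeta,\qquad \|r\|_t\le\frac{\lambda G}2,\qquad \|n\|_t^2\le\frac{G^2+\sigma^2\omega}{2k}. \tag{5}
$$

The first three bounds follow from the triangle inequality, because $\mathcal A$ is a convex combination followed by a coordinate projection. The first uses Assumption 2, and the second uses Assumptions 4 and 5. For the third, the term at step $e$ has norm at most $L\|\theta_{t,i}^e-\theta_t\|_t\le L\eta eG$, and the average of $e$ is $(k-1)/2$.

For the fourth, each noise term has mean zero given all earlier draws, so the summands of $n$ are orthogonal under $\mathbb E_t$. A variance is at most the corresponding second moment, so $\|n\|_t^2\le\frac\omega k\min(G^2,\sigma^2)$. Bound the minimum by the average and use $\omega\le1$.

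**One-Round Descent.** Let $D_t=\frac2{\eta k}\big(F(\theta_t)-\mathbb E_tF(\theta_{t+1})\big)$. Since $v=M_t\odot v$, we have $\langle\nabla F(\theta_t),v\rangle=\langle a,v\rangle$. Smoothness of $F$ therefore gives $D_t\ge2\langle a,\mathbb E_tv\rangle-\lambda\|v\|_t^2$. Completing the square, with $\mathbb E_tv-a=h+\mathbb E_tr$, yields

$$
\|a\|^2\le D_t+\|h+\mathbb E_tr\|^2+\lambda\|v\|_t^2-\|\mathbb E_tv\|^2 . \tag{6}
$$

**One-Round Recursion.** Assumption 2 and Jensen's inequality give $\|\nabla F\|\le G$ everywhere. If $\lambda>5/4$, the last term of (4) is at least $G^2$, so (4) holds. Suppose then that $\lambda\le5/4$, and put $s=\min(\lambda,1)$. We have $\lambda\le s+\lambda^2/6$, because $6+\lambda^2-6\lambda=(3-\lambda)^2-3>0$. Hence

$$
\begin{aligned}
\|a\|^2-D_t
&\le\|h+\mathbb E_tr\|^2+s\operatorname{Var}_t(r+n)+\tfrac16\lambda^2G^2\\
&\le2\|h\|^2+2\|\mathbb E_tr\|^2+2\operatorname{Var}_tr+2\lambda\|n\|_t^2+\tfrac16\lambda^2G^2\\
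&\le2\mu_t^2\zeta^2+L\eta\,(G^2+\sigma^2\omega)+\tfrac23\lambda^2G^2 .
\end{aligned} \tag{7}
$$

The first line follows from (6), using $\|v\|_t\le G$, $s\le1$ and $\operatorname{Var}_tv=\operatorname{Var}_t(r+n)$. The second uses $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, together with $s\le1$ and $s\le\lambda$. The third uses $\|\mathbb E_tr\|^2+\operatorname{Var}_tr=\|r\|_t^2$ and (5).

**Telescoping.** Take expectations in (7) and average over $t$. The terms $\mathbb ED_t$ telescope to at most $2\Delta/(\eta k)$, and Assumption 6 gives $\|a\|^2\ge\rho_{\min}\|\nabla F(\theta_t)\|^2$. This proves (4). ∎

### A.3 Interpretation

**The original endpoint.** To obtain only Equation (21) of Huang et al., one can stop at (6). Discarding its negative term and applying the first three bounds of (5) gives, for every $\lambda$,

$$
\|a\|^2\le D_t+2\mu_t^2\zeta^2+\tfrac12\lambda^2G^2+\lambda G^2 .
$$

After telescoping at $\eta=1/\sqrt T$ and applying Assumption 6, each term is at most its counterpart in their Equation (21). This route needs no case distinction, no variance assumption and no independence between clients. The noise estimate and (7) serve only to gain the factor $k$ required by (1).

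**The meaning of $k$.** In the algorithm and proof of Huang et al., $k$ counts local steps, as it does here. The text after their theorem instead calls it the number of selected clients. That must be a slip, since (1) is false under that reading.

To see this, select 100 identical clients with $F_i(\theta)=100\sin(\theta/100)$ on $\mathbb R$. Use exact gradients, one local step, no freezing, $\theta_0=0$ and $T=10^4$. Then $L=\eta=0.01$, $G=\rho_{\min}=1$, $\sigma=\zeta=0$ and $\Delta=100$. Every iterate satisfies $|\theta_t|\le\eta t\le100$, so the left side of (1) is at least $\cos^21>0.29$. With $k=100$, the right side is less than $0.021$.
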